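\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\sigmai}{\sigma^{\mathtt{i}}}
\newcommand{\sigmau}{\sigma^{\mathtt{u}}}
\newcommand{\sigmaa}{\sigma^{\mathtt{a}}}
\newcommand{\mem}{\mathrm{mem}}
\newcommand{\ok}{\mathtt{ok}}
\newcommand{\abort}{\mathtt{abort}}
\newcommand{\pad}{\mathord{\diamond}}
\newcommand{\query}{\mathord{?}}
\newcommand{\vstart}{\mathtt{start}}
\newcommand{\vask}{\mathtt{ask}}
\newcommand{\vopen}{\mathtt{open}}
\newcommand{\vsay}{\mathtt{say}}
\newcommand{\vhub}{\mathtt{hub}}
\newcommand{\vin}{\mathtt{in}}
\newcommand{\vout}{\mathtt{out}}
\newcommand{\vclose}{\mathtt{close}}
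\newcommand{\vend}{\mathtt{end}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Can we compute how much a randomised strategy\\ must remember?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite-memory strategy in a graph game may draw its moves at random (behavioural), or its initial memory state (mixed), or both of these and its memory updates (general). In the first two models, the least memory needed in a given regular game is computable. We show that in the third it is not, even in turn-based games of perfect information without chance moves.

For safety conditions given by a finite automaton, and any fixed $K\ge4$ and $0<\epsilon<\frac12$, no algorithm separates the games where four memory states ensure a winning probability of $1-\epsilon$ from those where $K$ states cannot ensure more than $\epsilon$. Hence the least memory that ensures a given probability strictly between $0$ and $1$ cannot be approximated within any function of the optimum. For Muller conditions and any fixed $k\ge4$, no algorithm separates the games where $k$ states win almost surely from those where $k$ states cannot even win with positive probability.
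\end{abstract}

\bigskip

\textit{``It's a poor sort of memory that only works backwards.''}

\medskip
\hfill Through the Looking-Glass

\hfill Lewis Carroll

\section{Introduction}

Synthesis turns a specification into a game between a controller, Eve, and her environment, Adam. When the game is turn-based, with perfect information and a regular objective, the winner can be computed and wins with a finite automaton~\cite{BL69}. That automaton is the program we wanted, so the next question is how small it can be. Asking for a controller with a prescribed number of states is known as \emph{bounded synthesis}. For deterministic controllers it is a finite search, and it remains decidable in settings where unrestricted synthesis is not~\cite{FS13}.

Randomisation can make controllers smaller. Cristau, David, and Horn~\cite{CDH10} distinguished three ways of combining it with memory, called behavioural, mixed, and general; Main and Randour~\cite{MR22} later compared the expressive power of all such combinations. General strategies are the most compact: they update their memory at random, so that Adam does not know its content. The authors of~\cite{CDH10} noted that the value of a given general strategy cannot be computed, and that many questions about memory were settled only for the behavioural model. The most basic of these is: \emph{given a game, how much memory does Eve need?}

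The undecidability of verification does not answer it. A synthesis algorithm may avoid the strategies that it cannot analyse, and in turn-based games it can always fall back on a pure one. Moreover, the worst case over all arenas is known: for each Muller condition, it is given by a formula of Horn~\cite{Hor09}. One could therefore hope to compute the least memory for a given game, or at least to approximate it.

We refute this hope in turn-based games of perfect information without chance moves. Our main result (Theorem~\ref{thm:safety}) concerns safety conditions given by a finite automaton. For any fixed $K\ge4$ and $0<\epsilon<\frac12$, it is undecidable whether four memory states ensure a winning probability of $1-\epsilon$, even under the promise that otherwise $K$ states cannot ensure more than $\epsilon$. Thus allowing a far larger controller and a far weaker guarantee does not restore decidability. Our second result (Theorem~\ref{thm:muller}) concerns Muller conditions: for any fixed $k\ge4$, it is undecidable whether Eve has an almost-sure general strategy with $k$ states, and likewise for a positive one.

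The closest earlier result that we know of is due to Fijalkow, Gimbert, Horn, and Oualhadj~\cite{FGHO14}. They showed that the value~1 problem for probabilistic automata~\cite{GO10} stays undecidable when the transition graph is given and its probabilities are left free. In our problem the graph is free as well, and in Theorem~\ref{thm:safety} it may be much larger than the machine being simulated. The main new tool is a pumping lemma that applies to all non-negative matrices of a given dimension (Lemma~\ref{lem:pump}).

Section~\ref{sec:def} fixes the definitions. Section~\ref{sec:counters} describes a strategy with four states that hides two counters. Section~\ref{sec:memory} contains the two theorems, first for safety and then for Muller games. Section~\ref{sec:discussion} discusses their limits and lists open problems.

\section{Definitions}
\label{sec:def}

\subsubsection*{Notation}

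We write $\calD(S)$ for the probability distributions on a finite set $S$, and $\Lambda$ for the empty word. Vectors are rows unless stated otherwise, $|y|$ is the sum of the entries of $y$, and inequalities between vectors or matrices are entrywise. The \emph{pattern} of a non-negative matrix is the set of positions of its positive entries. The pattern of a product depends only on the patterns of the factors. A \emph{representation of dimension $K$} of an alphabet $\Sigma$ is a monoid morphism $w\mapsto A_w$ from $\Sigma^*$ to the non-negative $K\times K$ matrices.

\subsubsection*{Arenas and winning conditions}

All our arenas are \emph{simple} and have no chance moves. Such an arena is a finite directed graph without dead ends, with an initial vertex, whose vertex set $\calV$ is split into Eve's vertices $\calV_E$ and Adam's vertices. The owner of the current vertex moves a token along an edge, and both players see every move. The resulting infinite path is a \emph{play}.

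A \emph{game} is an arena with a \emph{winning condition}, the set of plays won by Eve. A \emph{regular} condition is given by a deterministic parity automaton over $\calV$. A \emph{regular safety} condition is given by a finite automaton, and Eve loses when it accepts a prefix of the play. These automata are not part of the arena: if Eve wants to know their state, she must spend memory on it. A \emph{Muller} condition is given by the family of those sets of vertices that may be the set visited infinitely often.

\subsubsection*{Strategies with memory}

We use the models of~\cite{CDH10}.

\begin{definition}
A \emph{general strategy} for Eve with a finite memory $M$ consists of an initial distribution $\sigmai\in\calD(M)$, an update function $\sigmau:\calV\times M\to\calD(M)$, and a move function $\sigmaa:\calV_E\times M\to\calD(\calV)$ that respects the edges. Whenever the token arrives at a vertex, the memory is updated by $\sigmau$; then, if the vertex is Eve's, her move is drawn by $\sigmaa$. The strategy is \emph{behavioural} if only $\sigmaa$ is randomised, \emph{mixed} if only $\sigmai$ is, and \emph{pure} if nothing is.
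\end{definition}

The probabilities are arbitrary real numbers. A strategy \emph{has memory $k$} if $|M|=k$; smaller strategies can be padded with unused states. The memory \emph{at} a vertex always means the memory after the update. A strategy of Adam maps finite paths to distributions over moves. It is subject to no memory bound and may be chosen knowing Eve's strategy, but it does not see her memory.

\subsubsection*{Winning criteria}

A strategy of Eve is \emph{sure} if all the plays that it can produce are winning. It \emph{ensures $p$} if it wins with probability at least $p$ against every strategy of Adam, and is \emph{almost-sure} if it ensures $1$. It is \emph{positive} if it wins with non-zero probability against every strategy of Adam. We denote by $\mem_p(\calG)$ the least memory of a general strategy that ensures $p$ in the game $\calG$.

\section{Two counters in four memory states}
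\label{sec:counters}

Suppose that Eve has drawn a memory state at random. Adam names a state, and if he is right she aborts with probability $1-\lambda$. After he has named the same state $n$ times with no abort, its relative weight in his belief has been multiplied by $\lambda^n$. Eve has not counted anything, yet Adam's belief stores the integer $n$. This way of counting goes back to Freivalds~\cite{Fre81}, and Condon and Lipton~\cite{CL89} used it to simulate counter machines. Conditioning on the absence of aborts is the postselection of~\cite{YS11}. We need a small version of these constructions, in which correct computations obey a few algebraic identities.

Fix $0<\lambda<1$. The \emph{commands} are $\Sigma=\{s_0,s_1,s_2,s_3,z_1,z_2,e\}$. They act on a memory state $m\in\{0,1,2,3\}$ as follows.
\begin{itemize}
\item On $s_i$, if $m=i$, Eve aborts with probability $1-\lambda$. The memory does not change.
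\item On $z_i$, if $m\in\{i,3\}$, the memory is redrawn uniformly in $\{i,3\}$.
\item On $e$, the memory is drawn uniformly in $\{1,2,3\}$ if $m=0$, and becomes $0$ otherwise.
\end{itemize}
There are no other aborts or changes. Let $H_c(m,m')$ be the probability that command $c$ leads from $m$ to $m'$ without abort. This defines a representation $H$ of $\Sigma$. The \emph{odds} of a vector $y$ with $y_0>0$ are $(y_1+y_2+y_3)/y_0$. A positive vector is \emph{flat} if $y_1=y_2=y_3$. For example, $\iota=(\frac12,\frac16,\frac16,\frac16)$ is flat with odds $1$.

The \emph{instructions} $\Gamma=\{a_1,\bar a_1,z_1,a_2,\bar a_2,z_2\}$ increment, decrement, and test two counters, which range over $\mathbb Z$ and start at $0$. An occurrence of the test $z_i$ is \emph{correct} if counter $i$ is $0$ at that point. A word of $\Gamma^*$ is \emph{valid} if all its tests are correct and both counters end at $0$. We read instructions as words of commands through
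\[
a_i=s_0\,s_i^3,\qquad \bar a_i=s_0^2\,s_{3-i}^3\,s_3^3\qquad(i=1,2).
\]
The \emph{mirror} $\tilde w$ of $w\in\Gamma^*$ is taken over $\Gamma$, before these abbreviations are expanded.

For $w\in\Gamma^*$, the matrix $H_w$ is block diagonal with blocks $\{0\}$ and $\{1,2,3\}$. Let $B_w$ be the second block divided by $H_w(0,0)$. Then $B_{a_i}$ is diagonal, with $\lambda^2$ in position $i$ and $\lambda^{-1}$ in the two others. The matrix $B_{\bar a_i}$ is its inverse, and $B_{z_i}$ averages the coordinates $i$ and $3$. Put
\[
r(w)=\tfrac13\,\bigl|(1,1,1)B_w\bigr|,\qquad w^+=w\,e\,e,\qquad w^-=e\,w\,e .
\]
The word $w$ multiplies the odds of a flat vector by $r(w)$. The command $e$ makes a positive vector flat and inverts its odds. Hence $w^+$ and $w^-$ map flat vectors to flat vectors; the first multiplies their odds by $r(w)$, and the second divides them by $r(w)$.

The \emph{rules} are the pairs $(a_i\bar a_i,\Lambda)$ and $(\bar a_ia_i,\Lambda)$, and the pairs $(cc',c'c)$ where $c,c'\in\Gamma$ concern different counters and are not both tests. For words of $\Gamma^*$, we write $w'\to w$ if either $w'=ug'v$ and $w=ugv$ for a rule $(g',g)$, or $w'=z_iw$.

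\begin{lemma}
\label{lem:ratio}
Let $\kappa=\bigl((1+\lambda^3)^2/(4\lambda^3)\bigr)^{1/3}>1$, and let $w,w'\in\Gamma^*$.
\begin{enumerate}
\item We have $r(\tilde w)=r(w)$, and if $w'\to w$ then $r(w')=r(w)$.
\item If $w$ is valid, then $w\to^*\Lambda$ and $r(w)=1$.
\item If $w$ is not valid, then $r(w)\ge\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The matrices $B_c$, $c\in\Gamma$, are symmetric, so $B_{\tilde w}$ is the transpose of $B_w$. The two sides of a rule have the same matrix: diagonal matrices commute, and $B_{a_{3-i}}$ is scalar on the coordinates $i$ and $3$, so that it and its inverse commute with $B_{z_i}$. Finally, $B_{z_i}$ fixes $(1,1,1)$.

(2) Let $z_i$ be the first test of $w$. Before it, $a_i$ and $\bar a_i$ occur equally often, so the rules can gather and cancel them. The test can then be moved to the front and deleted. This leaves a valid word with fewer tests. A valid word without tests cancels completely.

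(3) Follow $y=(1,1,1)B_u$ along the prefixes $u$ of $wz_1z_2$. Increments and decrements preserve the product $y_1y_2y_3$, and $z_i$ multiplies it by $(y_i+y_3)^2/(4y_iy_3)\ge1$. The word $wz_1z_2$ contains an incorrect test. Up to the first one, $y_i/y_3=\lambda^{3n_i}$, where $n_i$ is the value of counter $i$. So this test multiplies the product by at least $\kappa^3$. By the inequality of arithmetic and geometric means, $r(wz_1z_2)\ge\kappa$. Tests preserve $|y|$, so $r(w)=r(wz_1z_2)$.
\end{proof}

Recording a wrong zero test in a quantity that can never recover is a familiar device for min-plus automata and cost register automata~\cite{ACMP18,DR23}. The next lemma is the usual encoding of Minsky machines. These have two non-negative counters, and it is undecidable whether they halt when started with both counters at zero~\cite{Min67}.

\begin{lemma}
\label{lem:minsky}
From a Minsky machine $\calM$ one can compute a regular language $L_\calM\subseteq\Gamma^*$ that contains a valid word if and only if $\calM$ halts.
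\end{lemma}

\begin{proof}
Let $G(p,q,j)=(\bar a_1^{\,p}a_2)^*\,\bar a_1^{\,j}z_1\,(\bar a_2a_1^q)^*\,a_1^jz_2$. Started from counter values $(n,0)$, a word of this language has correct tests exactly when both stars are iterated the same number $d$ of times and $n=pd+j$. It then leads to $(qd+j,0)$. Encode the counters $(x,y)$ of $\calM$ by $n=2^x3^y$, and let $p\in\{2,3\}$ according to the counter concerned. An increment is $G(1,p,0)$, the decrement of a positive counter is $G(p,1,0)$, and a successful zero test is $\bigcup_{0<j<p}G(p,p,j)$. Substitute these languages into the paths of the control graph from the initial to the halting state. Then prefix $a_1$ and append $\bar a_1^{\,*}$.
\end{proof}

From now on $\lambda=\frac45$, unless stated otherwise, and $h$ is a fixed integer with $\kappa^h\ge20$.

\section{Memory minimisation}
\label{sec:memory}

For the three weaker models, bounded synthesis is decidable by standard arguments.

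\begin{proposition}
\label{prop:decidable}
Given a simple game with a regular condition, an integer $k$, and a rational $p$, it is decidable whether Eve has a pure (resp.\ behavioural, mixed) strategy with memory $k$ that ensures $p$.
\end{proposition}

\begin{proof}
Enumerate the deterministic components and the supports of the random ones, and treat the probabilities as unknowns. Against a pure or behavioural strategy, Adam can compute the memory from the play. Against a mixed one, he can compute the partial function that sends each initial state still consistent with the play to its current state. Given this function, the probability of each move of Eve is a quotient of sums of unknowns. In all cases, after a product with the parity automaton, Adam faces a finite Markov decision process whose graph is known. His best probability of winning is his best probability of reaching a set of states determined by that graph, and it is the least non-negative solution of a system of linear inequalities~\cite[Ch.~10]{BK08}. That it can be made at most $1-p$ is thus an existential sentence over the reals.
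\end{proof}

\subsection{Regular safety games}

For pure strategies, Colcombet, Fijalkow, and Horn~\cite{CFH14} characterised the memory that a safety condition requires in the worst arena. In a given arena, Proposition~\ref{prop:decidable} computes it. For general strategies, a single arena already defeats every attempt at approximation.

\begin{theorem}
\label{thm:safety}
There are a simple arena $\calA$ and a general strategy $\sigma^*$ with memory $4$ on $\calA$ with the following property. From a Minsky machine $\calM$, an integer $K\ge1$, and a rational $\epsilon>0$, one can compute a regular safety condition on $\calA$ such that:
\begin{itemize}
\item[(a)] Eve has a sure pure strategy with finite memory;
\item[(b)] if $\calM$ does not halt, then $\sigma^*$ ensures $1-\epsilon$;
\item[(c)] if $\calM$ halts, then against every general strategy with memory $K$, Adam has a strategy under which Eve wins with probability at most $\epsilon$.
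\end{itemize}
\end{theorem}

The condition will ask Eve to tell whether Adam has played many words of $L_\calM$ or none. If $\calM$ does not halt, each such word raises the odds of the strategy of Section~\ref{sec:counters}, which can therefore answer. If $\calM$ halts, a valid word goes unnoticed by that strategy. But another strategy with $K$ states could simply recognise $L_\calM$. To prevent this, we let Adam insert decoys that do not affect the odds. We shall find a finite set of decoys, depending on $K$ alone, among which every valid word can be hidden from every strategy with $K$ states.

\subsubsection*{Decoys}

Let $\calN\subseteq\Sigma^*$ be the least set that contains $\Lambda$ and $ee$, is closed under concatenation, and satisfies, for all $n\in\calN$ and $w,w'\in\Gamma^*$:
\begin{align}
w^+\,n\,(\tilde w)^-&\in\calN, \label{eq:first}\\
(\tilde w)^-\,n\,(w')^+&\in\calN\qquad\text{if } w'\to w. \label{eq:second}
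\end{align}
By Lemma~\ref{lem:ratio}(1) and induction, for $n\in\calN$ the matrix $H_n$ maps each flat vector to a flat vector with the same odds. Thanks to the mirrors, $\calN$ is context-free. It is generated from $N$ by
\begin{align*}
N&::=\Lambda\mid ee\mid NN\mid Xe\mid eYee, & X&::=cXc\mid eeNe,\\
Y&::=cYc\mid \tilde g\,Y'g'\mid eNz_i, & Y'&::=cY'c\mid eN,
\end{align*}
where $c$ ranges over $\Gamma$, $(g',g)$ over the rules, and $i$ over $\{1,2\}$. The \emph{height} of a derivation tree is the largest number of non-terminal nodes on a branch. The set of \emph{decoys} is the finite set $T\subseteq\calN$ of words that have a derivation tree of height at most $4(K^2+2^{K^2})$. It contains $\Lambda$.

The next lemma combines the span argument for weighted automata~\cite{Sch61} with the idea of a test set for a context-free language~\cite{ACK82}.

\begin{lemma}
\label{lem:testset}
Let $A$ be a representation of $\Sigma$ of dimension $K$, and let $n\in\calN$. Then $A_n$ is a linear combination of the matrices $A_t$, $t\in T$, and has the same pattern as one of them.
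\end{lemma}

\begin{proof}
For each non-terminal, consider the words that it derives with height at most $j$. Record the linear span of their matrices and the set of their patterns. These data increase with $j$. The data for $j$ determine those for $j+1$, because the matrix product is multilinear and respects patterns. So they are constant from the first step at which nothing changes. With four non-terminals, the dimensions and cardinalities add up to at most $4(K^2+2^{K^2})$, which bounds the number of changes.
\end{proof}

A valid word $w$ may be arbitrarily long, and $w^+$ need not belong to $\calN$. Nevertheless, on a well-chosen vector, decoys erase its effect.

\begin{lemma}
\label{lem:pump}
Let $A$ be a representation of $\Sigma$ of dimension $K$, and let $Z=\sum_{t\in T}A_t$. Let $C\ne\{0\}$ be a closed convex cone of non-negative vectors such that $yA_t\in C\setminus\{0\}$ for all $y\in C\setminus\{0\}$ and $t\in T$. Then there are $x\in C\setminus\{0\}$ and $\rho>0$ such that, for every valid word $w$, the sequence $xA_{w^+}(Z/\rho)^j$ converges to a positive multiple of $x$.
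\end{lemma}

\begin{proof}
\emph{Step 1: the choice of $x$.} Call a set $S$ of indices \emph{closed} if $p\in S$ and $Z(p,q)>0$ imply $q\in S$. Choose $S$ minimal among the closed sets that contain the support of some non-zero vector of $C$. Let $C_S$ be the cone of vectors of $C$ supported in $S$. By Lemma~\ref{lem:testset}, the pattern of each $A_n$, $n\in\calN$, is included in that of $Z$. So these matrices map vectors supported in $S$ to vectors supported in $S$.

The map $y\mapsto yZ/|yZ|$ sends the compact convex set $\{y\in C_S:|y|=1\}$ continuously into itself. Brouwer's theorem gives $x\in C_S\setminus\{0\}$ and $\rho>0$ with $xZ=\rho x$. The support of $x$ is closed, so it equals $S$.

\smallskip
\emph{Step 2: the limit of $(Z/\rho)^j$.} For $p,q\in S$, put $Q(q,p)=x_pZ(p,q)/(\rho x_q)$. This matrix is stochastic, and $Q^j(q,p)=x_p\,(Z/\rho)^j(p,q)/x_q$. Its diagonal is positive because $\Lambda\in T$. Let $S_1,\dots,S_d$ be its recurrent classes, $\pi_i$ the stationary distribution of $S_i$, and $\eta_i(q)$ the probability of reaching $S_i$ from $q$. Then $Q^j(q,p)$ converges to $\sum_i\eta_i(q)\pi_i(p)$. Define columns $U_i$ and rows $V_i$, indexed by $S$, by
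\[
U_i(p)=\pi_i(p)/x_p,\qquad V_i(q)=\eta_i(q)\,x_q,\qquad\text{and let}\quad E=\sum_{i}U_iV_i .
\]
For every $y$ supported in $S$, the sequence $y(Z/\rho)^j$ converges to $yE$. In particular $C_SE\subseteq C_S$. The support of $U_i$ is $S_i$, the row $V_i$ vanishes on the other recurrent classes, $V_iU_i=1$, and $\sum_iV_i=x$.

Since $S_i$ is recurrent for $Q$, no positive entry of $Z$ leads from $S\setminus S_i$ into $S_i$. This has two consequences. First, $S\setminus S_i$ is closed, so the minimality of $S$ gives
\begin{equation}
\label{eq:positive}
yU_i>0\qquad\text{for all } y\in C_S\setminus\{0\}\text{ and all } i.
\end{equation}
Second, for $n\in\calN$ the column $A_nU_i$ vanishes on $S\setminus S_i$. So $V_{i'}A_nU_i=0$ for $i'\ne i$, and
\[
V_iA_nE=\mu_i(n)\,V_i,\qquad\text{where }\mu_i(n)=V_iA_nU_i=xA_nU_i .
\]

\smallskip
\emph{Step 3: the words of $\calN$.} Call a word $g\in\Sigma^*$ \emph{idle} if $xA_g$ is supported in $S$ and $xA_gE$ is a positive multiple of $x$. We claim that all words of $\calN$ are idle.

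Let $t\in T$. By~\eqref{eq:positive} applied to $xA_t$, every $\mu_i(t)$ is positive. The cone $C_S$ contains $x(A_tE)^j=\sum_i\mu_i(t)^jV_i$ for all $j$. Divide by $\max_i\mu_i(t)^j$ and pass to the limit: $C_S$ contains the sum of those $V_i$ for which $\mu_i(t)$ is maximal. By~\eqref{eq:positive}, no index is missing from this sum. So $\mu_i(t)$ does not depend on $i$.

Now let $n\in\calN$. The number $\mu_i(n)$ is linear in $A_n$, and whether it is positive depends only on the pattern of $A_n$. By Lemma~\ref{lem:testset}, it is positive and independent of $i$. Thus $xA_nE=\mu_1(n)\,x$, which proves the claim.

\smallskip
\emph{Step 4: cancellation.} Suppose that $g$ is idle and that $gng'\in\calN$ for all $n\in\calN$. We show that $g'$ is idle. Let
\[
y_j=xA_g(Z/\rho)^jA_{g'} .
\]
This is a positive combination of vectors $xA_{gng'}$ with $n\in\calN$. By Step~3, $y_j$ is supported in $S$ and $y_jE$ is a positive multiple of $x$. As $g$ is idle, $y_j$ converges to a positive multiple of $xA_{g'}$. So $xA_{g'}$ is supported in $S$, and $xA_{g'}E$ is a non-negative multiple of $x$. To see that it is not zero, choose $\beta>0$ with $xA_g\le\beta x$, which is possible since $x$ is positive on $S$. Then $0\ne y_0E\le\beta\,xA_{g'}E$.

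\smallskip
\emph{Step 5: valid words.} The word $\Lambda^+=ee$ is in $\calN$, so it is idle. Suppose that $w^+$ is idle and $w'\to w$. By Step~4 and~\eqref{eq:first}, $(\tilde w)^-$ is idle. By Step~4 and~\eqref{eq:second}, so is $(w')^+$. Lemma~\ref{lem:ratio}(2) now shows that $w^+$ is idle for every valid $w$, which is the statement.
\end{proof}

We can now define the two languages that Eve will have to tell apart.

\begin{proposition}
\label{prop:separate}
From $\calM$ and $K$ one can compute disjoint regular languages $L_0,L_1\subseteq\Sigma^*$ with the following properties.
\begin{enumerate}
\item If $\calM$ does not halt, the odds of $\iota H_u$ are at most $\frac14$ for $u\in L_0$, and at least $4$ for $u\in L_1$.
\item Suppose that $\calM$ halts. Let $A$ be a representation of dimension $K$, let $\alpha\ne0$ be a non-negative vector, and assume that for some $\gamma>0$,
\begin{equation}
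\label{eq:alive}
|\alpha A_{uc}|\ge\gamma\,|\alpha A_u|\qquad\text{for all } u\in\Sigma^*,\ c\in\Sigma .
\end{equation}
Then the closed convex cones generated by $\{\alpha A_u:u\in L_0\}$ and by $\{\alpha A_u:u\in L_1\}$ have a non-zero vector in common.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\ell$ be the greatest length of a decoy, and put
\[
L'=\{(z_1^{\ell+1}w)^+ : w\in L_\calM\},\qquad L_0=(s_1s_2s_3)^7\,T^*,\qquad L_1=L_0\,(L'\,T^*)^h .
\]
Every non-empty decoy ends with $e$, so no word of $L_0$ has the factor $z_1^{\ell+1}$. Every word of $L_1$ has it, so the languages are disjoint. Note that $z_1^{\ell+1}w$ is valid exactly when $w$ is.

(1) A word of $L_0$ leads from $\iota$ to a flat vector with odds $(4/5)^7$, a number between $\frac15$ and $\frac14$. If $\calM$ does not halt, each word of $L'$ multiplies the odds by at least $\kappa$, by Lemmas~\ref{lem:ratio} and~\ref{lem:minsky}. Decoys preserve them, and $\kappa^h\ge20$.

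(2) Let $C_i$ be the closed convex cone generated by the vectors $\alpha A_u$ with $u\in L_0(L'T^*)^i$. By~\eqref{eq:alive}, none of these vectors is zero. By linearity and continuity, $|yA_{uc}|\ge\gamma|yA_u|$ holds for all $y\in C_0$, $u$, and $c$. Hence Lemma~\ref{lem:pump} applies to $C_0$, and gives $x\in C_0\setminus\{0\}$ and $\rho$. As $\calM$ halts, $L'$ contains $w^+$ for some valid $w$. If $x\in C_i$, then $xA_{w^+}(Z/\rho)^j\in C_{i+1}$ for all $j$, and in the limit $x\in C_{i+1}$. So $x\in C_0\cap C_h$.
\end{proof}

\subsubsection*{The game}

It remains to enforce~\eqref{eq:alive}, since Eve could otherwise evade every hard question by aborting. Adam will be able to penalise an abort by means of a warning that is too long for her to recognise with certainty.

\begin{proof}[Proof of Theorem~\ref{thm:safety}]
Eve's vertices in $\calA$ are the \emph{inputs} $c\in\Sigma\cup\{\#,\pad,\query\}$. From $c$, she moves to a vertex $(c,o)$ of Adam, where $o$ is her \emph{answer}. The possible answers are $\ok$ and $\abort$ for a command, $\ok$ alone for $\#$ and $\pad$, and $0,1,2,3$ for $\query$. Adam also owns the initial vertex, and from each of his vertices he can move to every input. An input and its answer form a \emph{step}.

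The strategy $\sigma^*$ treats commands as in Section~\ref{sec:counters}. On $\#$, it redraws its memory according to $\iota$. It ignores $\pad$, and on $\query$ it announces its memory state.

\smallskip
\emph{The condition.} Let $D=(2^{K^2})!$. There are only $2^{K^2}$ patterns, so $P^D$ and $P^{2D}$ have the same pattern for every non-negative $K\times K$ matrix $P$. For $u\in\Sigma^*$, let $\hat u$ be $u$ with $\pad^D$ inserted before each command. Each input $\#$ starts a new \emph{round}. A step is an \emph{exam} if no earlier answer in its round is $\abort$, and the inputs of the round, up to and including this step, have one of two forms.
\begin{itemize}
\item The form $\#\,\hat u\,\pad^{2D}c$ with $u\in\Sigma^*$ and $c\in\Sigma$. The exam is \emph{failed} if the answer is $\abort$.
\item The form $\#\,\hat u\,\query$ with $u\in L_0\cup L_1$. The exam is \emph{failed} if $u\in L_0$ and the answer is not $0$, or if $u\in L_1$ and the answer is $0$.
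\end{itemize}
Let $J=\lceil50/\epsilon\rceil$. Eve loses as soon as she has failed more than $3J/10$ of the first $J$ exams. This is a regular safety condition, and it is computable from $\calM$, $K$, and $\epsilon$.

\smallskip
(a) Eve never aborts, and follows an automaton for $L_0$ to choose her answer to $\query$. As $L_0$ and $L_1$ are disjoint, she fails no exam.

\smallskip
(b) Condition on the play up to the input of an exam. An exam of the first form is failed by $\sigma^*$ with probability at most $1-\lambda=\frac15$. At an exam of the second form, the distribution of the memory is proportional to $\iota H_u$, because Adam's choices depend only on the play. By Proposition~\ref{prop:separate}(1), the probability of failure is again at most $\frac15$. The number of failures among the first $J$ exams is therefore stochastically dominated by a binomial variable with parameters $J$ and $\frac15$. By Hoeffding's inequality, Eve loses with probability at most $\exp(-J/50)\le\epsilon$.

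\smallskip
(c) Fix a general strategy with memory $K$. Let $P_{c,o}(m,m')$ be the probability that, from memory $m$ at a vertex of Adam, the input $c$ receives the answer $o$ and the memory at $(c,o)$ is $m'$. The matrices $P_{\#}=P_{\#,\ok}$ and $P_{\pad}=P_{\pad,\ok}$ are stochastic.

An \emph{attempt} is an input word $\omega$ of one of the two forms above. Only its last step can be an exam. When $\omega$ is played from a distribution $b$ on the memory, let $q(b,\omega)$ be the probability that this step is an exam, and $f(b,\omega)$ the probability that it is a failed exam. We claim that for every $b$ some attempt satisfies
\begin{equation}
\label{eq:attempt}
f(b,\omega)>\tfrac25\,q(b,\omega),
\end{equation}
which implies $q(b,\omega)>0$. Put $\alpha=bP_{\#}$ and $A_c=P_{\pad}^{D}P_{c,\ok}$ for $c\in\Sigma$.

Suppose first that~\eqref{eq:alive} fails for every $\gamma>0$. By the choice of $D$, there is $\beta>0$ with $P_{\pad}^{2D}\le\beta P_{\pad}^{D}$. Choose $u$ and $c$ with $|\alpha A_{uc}|<|\alpha A_u|/(2\beta)$, and let $\omega=\#\,\hat u\,\pad^{2D}c$. Then $q(b,\omega)=|\alpha A_u|$, and
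\[
q(b,\omega)-f(b,\omega)=|\alpha A_uP_{\pad}^{2D}P_{c,\ok}|\le\beta\,|\alpha A_{uc}|<\tfrac12\,q(b,\omega).
\]
This gives~\eqref{eq:attempt}.

Suppose now that~\eqref{eq:alive} holds for some $\gamma>0$, and that no attempt of the second form satisfies~\eqref{eq:attempt}. Then $|yP_{\query,0}|\ge\frac35|y|$ for all $y=\alpha A_u$ with $u\in L_0$, and $|yP_{\query,0}|\le\frac25|y|$ for all $y=\alpha A_u$ with $u\in L_1$. Both inequalities are linear, so both hold at the common non-zero vector of Proposition~\ref{prop:separate}(2). This is impossible, and the claim follows.

For fixed $\omega$, the functions $q$ and $f$ are continuous in $b$. An attempt chosen for $b$ thus satisfies~\eqref{eq:attempt} in a neighbourhood of $b$, on which $q$ is bounded away from $0$. By compactness, there is $\delta>0$ such that every $b$ has an attempt satisfying both~\eqref{eq:attempt} and $q(b,\omega)\ge\delta$.

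Adam lets $b$ be the conditional distribution of the memory given the play so far, plays such an attempt, and starts again. Almost surely there are infinitely many exams. Given the play up to one exam, the next one is failed with probability at least $\frac25$, and so is the first. The number of failures among the first $J$ exams thus dominates a binomial variable with parameters $J$ and $\frac25$. By Hoeffding's inequality, Eve wins with probability at most $\exp(-J/50)\le\epsilon$.
\end{proof}

\begin{corollary}
\label{cor:approx}
Fix $0<p\le q<1$, and consider the simple games with a regular safety condition in which Eve has a sure strategy.
\begin{enumerate}
\item For no function $F:\mathbb N\to\mathbb N$ is there an algorithm that maps each such game $\calG$ to an integer $m$ with $\mem_p(\calG)\le m\le F(\mem_q(\calG))$.
\item Let $K\ge4$. Every recursively enumerable set of such games, all with $\mem_p\le K$, omits a game on $\calA$ in which $\sigma^*$ ensures $q$.
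\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:safety} with a rational $\epsilon<\min(p,1-q)$. For (1), take $K$ at least as large as $F(1),\dots,F(4)$. Then $m\le K$ exactly when $\calM$ does not halt. For (2), a set omitting no such game would contain the game of $\calM$ exactly when $\calM$ does not halt, and the non-halting machines would be recursively enumerable.
\end{proof}

The second item limits any sound and effective method of verification. For each $K\ge4$, there is a game in which four states ensure $0.99$, although the method cannot certify that any strategy with $K$ states ensures even $0.01$.

\subsection{Muller games}

Theorem~\ref{thm:safety} lets Eve lose with a small probability, and it uses an automaton whose state she cannot see. Neither feature is present in the classical setting of almost-sure strategies for Muller games. There, the memory needed in the worst arena can be read off the Zielonka tree of the condition, as shown by Dziembowski, Jurdzi\'nski, and Walukiewicz for pure strategies~\cite{DJW97} and by Horn for general ones~\cite{Hor09}. For a given arena, no algorithm exists.

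\begin{theorem}
\label{thm:muller}
Fix $k\ge4$. From a Minsky machine $\calM$ one can compute a simple Muller game such that:
\begin{itemize}
\item[(a)] Eve has an almost-sure behavioural strategy with memory $2^k-1$;
\item[(b)] if $\calM$ does not halt, she has an almost-sure general strategy with memory $k$;
\item[(c)] if $\calM$ halts, she has no positive general strategy with memory $k$.
\end{itemize}
\end{theorem}

The control of $\calM$ must now be drawn in the arena, so Eve may use different probabilities at each of its transitions. We first keep her $k$ states so busy that her transition graph is forced, and then force equalities between her probabilities. For the latter, we require that if one answer occurs infinitely often, then so does another. Adam can defeat this requirement whenever he can make the second answer arbitrarily less likely than the first. Similar comparisons of rare events underlie the undecidability results of~\cite{BGB12,GO10,CKMP20}.

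\begin{proof}
Let $M=\{0,\dots,k-1\}$. Extend the matrices $H_c$ by the identity on the states beyond $3$, and extend $\iota$ and all flat vectors by zeros. Let $H_{\#}$ be the matrix whose rows all equal $\iota$. For a partial map $f$ from $M$ to $M$, let $H_f(i,j)$ be $1$ if $f(i)=j$, and $0$ otherwise. As before, the mass missing from a row is the probability of an abort.

\smallskip
\emph{The circuit.} We build a finite directed graph without self-loops, the \emph{circuit}. Its edges are labelled by commands, by $\#$, or by partial maps, and $H_t$ denotes the matrix of the label of an edge $t$. An edge is \emph{active} if its label is a command. We also select some \emph{trials} $(p,F,p')$, each made of two nodes and a set of edges. A \emph{path of the trial} is a path from $p$ to $p'$ within $F$.

Start from a finite automaton, with one initial node $p_0$ and one final node $p_1$, for
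\[
\#\,\bigl(\{w^+:w\in L_\calM\}^h\,s_1s_2s_3\bigr)^*,
\]
and label its silent transitions by the identity map. By inserting more identity edges, make sure that there is no self-loop and that no two active edges share a node. The \emph{main trial} is $(p_0,F_0,p_1)$, where $F_0$ is the set of edges of this automaton. Add isolated edges so that each command labels at least two edges.

A \emph{coin} is a triple $(t,i,j)$ with $t$ active and $0<H_t(i,j)<1$. Its \emph{value} $H_t(i,j)$ is $\frac45$ for the commands $s_i$, $\frac12$ for $z_1$ and $z_2$, and $\frac13$ for $e$. Each coin has a \emph{bypass}, that is, a pair $(m,m')$ with $H_t(m,m')=1$ and $H_t(i,m')=0$. Indeed, take $(m,m)$ with $m\ne i$ for $s_i$, take $(0,0)$ for the tests, and take $(1,0)$ for $e$. Note that $m'\ne j$.

Consider each ordered pair of coins $(t,i,j)$ and $(t',i',j')$ of equal value with $t\ne t'$, with bypasses $(m,m')$ and $(n,n')$. Add two new nodes $p$ and $p'$, and an edge labelled $\#$ from $p$ to $p'$. Add three more edges, labelled $f_1$, $f_2$, and $f_3$, to form a simple cycle
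\[
p'\xrightarrow{\ f_1\ }\cdot\xrightarrow{\ t\ }\cdot\xrightarrow{\ f_2\ }\cdot\xrightarrow{\ t'\ }\cdot\xrightarrow{\ f_3\ }p',
\]
where
\[
f_1=\{0\mapsto i,\ 1\mapsto m\},\qquad f_2=\{j\mapsto n,\ m'\mapsto i'\},\qquad f_3=\{n'\mapsto0,\ j'\mapsto1\}.
\]
These six edges form a \emph{comparison trial} from $p$ to $p'$. In one turn of the cycle, state $0$ goes through the first coin and bypasses the second, and state $1$ does the opposite. So one turn multiplies coordinate $0$ by $H_t(i,j)$, multiplies coordinate $1$ by $H_{t'}(i',j')$, and erases the other coordinates.

\smallskip
\emph{The arena.} The initial vertex is $\vstart$, and each visit to it begins a \emph{round}. For all $i,j\in M$, all nodes $p$, and all edges $t$ from a node $p$ to a node $p'$, the arena contains the paths
\begin{gather*}
\vstart\to\vask_i\to\vopen\to\vsay_j\to\vhub\to\vin_p\to p,\\
p\to t\to\ok_t\to p',\qquad t\to\abort_t\to\vstart,\qquad p\to\vout_p\to\vclose\to\vend_j\to\vstart .
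\end{gather*}
Eve owns $\vopen$, $\vclose$, and the vertices $t$. Adam owns the others. In a round, Adam names a state and Eve announces one. Adam then walks in the circuit until Eve aborts or he leaves it, in which case she announces a state again.

\smallskip
\emph{The condition.} Let $X$ be the set of vertices visited infinitely often. Let $X'\subseteq X$ consist of those of the form $\vask_i$, $\vin_p$, $t$, or $\vout_p$, which record Adam's choices. Eve wins if all instances of the following implications hold.
\begin{itemize}
\item[(M1)] If $X'\subseteq\{\vask_i,\vin_p,\vout_p\}$, then $X$ contains no $\vsay_j$ and no $\vend_j$ with $j\ne i$.
\item[(M2)] If $X'\subseteq\{\vask_i,\vin_p,t,\vout_{p'}\}$ for an edge $t$ from $p$ to $p'$, then $X$ contains no $\vsay_j$ with $j\ne i$; it contains $\vend_j$ exactly when $H_t(i,j)>0$; and it contains $\abort_t$ exactly when row $i$ of $H_t$ sums to less than $1$.
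\item[(M3)] If $X'\subseteq\{\vask_0,\vin_p,\vout_{p'}\}\cup F$ for a trial $(p,F,p')$, and $\vend_0\in X$, then $\vend_j\in X$ for some $j\ne0$.
\end{itemize}

\smallskip
(b) Eve sets her memory to $i$ at $\vask_i$, announces it at $\vopen$ and $\vclose$, and treats each edge $t$ according to $H_t$. Under the premise of (M1) or (M2), Adam eventually repeats a single round for ever, and the conclusion holds almost surely. Now consider a round that follows a path of a trial and reaches $\vclose$. Given the play, the odds of the memory are at least $\frac13$ in a comparison trial, since the two coins have equal values. They are at least $1$ in the main trial, by Lemmas~\ref{lem:ratio} and~\ref{lem:minsky} and since $\kappa^h\lambda\ge1$. So the answer differs from $0$ with conditional probability at least $\frac14$. By the conditional Borel--Cantelli lemma, (M3) holds almost surely.

\smallskip
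(a) Eve remembers the non-empty set of states in which the strategy of (b) could be, given the play. She picks uniformly among the moves that it could make. The same argument applies whether or not $\calM$ halts: after a path of a trial, this set contains a state other than $0$, so the answer differs from $0$ with probability at least $1/k$.

\smallskip
(c) Suppose that $\calM$ halts and that $\sigma$ is a positive general strategy with memory $k$.

\emph{Step 1: the graph of $\sigma$ is forced.} If Adam repeats the round of an instance of (M1) or (M2), the pairs (vertex, memory) form a finite Markov chain. Since $\sigma$ is positive, this chain has a recurrent class whose set of vertices is winning.

Take such a class for the instance $(i,p)$ of (M1). It contains a memory state at $\vopen$ from which Eve announces $i$ with probability $1$. It also contains a memory state at $p$ from which, if Adam leaves the circuit, she announces $i$ with probability $1$. Different values of $i$ need different states, and there are only $k$ states. So, at $\vopen$ and at every node $p$, each memory state determines the announcement, and we may name the states by their announcements. In the class just considered, the only state at $\vopen$ is then $i$, and so is the only state at $p$. Hence state $i$ at $\vopen$ leads with probability $1$ to state $i$ at $p$ when Adam enters the circuit there.

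For an edge $t$ from $p$ to $p'$, let $A_t(i,j)$ be the probability that, from state $i$ at $p$, the choice of $t$ leads through $\ok_t$ to state $j$ at $p'$. In a winning recurrent class for the instance $(i,t)$ of (M2), the state at $\vopen$ is $i$, and therefore so is the state at $p$. By (M2), $A_t$ has the same pattern as $H_t$, and the same rows sum to $1$. In particular, every entry equal to $1$ in $H_t$ is equal to $1$ in $A_t$. Also, the distribution of the memory just after an edge labelled $\#$ lies between two fixed positive multiples of $\iota$. Every path of a trial begins with such an edge, up to identity edges.

\emph{Step 2: the odds cannot tend to zero geometrically.} Suppose that a trial $(p,F,p')$ has paths $\pi_1,\pi_2,\dots$ with the following property, for some $\beta>0$ and $\mu<1$. From every state at $p$, the path $\pi_n$ is completed with positive probability, and given that it is completed, the final state differs from $0$ with probability at most $\beta\mu^n$. For $n=1,2,\dots$ in turn, Adam repeats the round $\vask_0,\vin_p,\pi_n,\vout_{p'}$ until it is not aborted. Almost surely each of these phases ends. By the Borel--Cantelli lemma, only finitely many of them end with an answer other than $0$. So (M3) is violated almost surely. As $\sigma$ is positive, no trial has such paths.

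\emph{Step 3: the probabilities of $\sigma$ are forced.} By Step~1, one turn of a comparison cycle multiplies coordinate $0$ by $A_t(i,j)$, multiplies coordinate $1$ by $A_{t'}(i',j')$, and erases the others. Step~2, with $\pi_n$ making $n$ turns, gives $A_{t'}(i',j')\ge A_t(i,j)$. The opposite comparison gives equality. Two coins on the same edge can both be compared with a coin on another edge with the same label. So $\sigma$ gives equal probabilities to any two coins of equal value. The rows for $z_1$, $z_2$, and $e$ sum to $1$, so their coins have probabilities $\frac12$ and $\frac13$. The remaining coins share one probability $\lambda'\in(0,1)$. On active edges, $A$ is thus the representation of Section~\ref{sec:counters} with parameter $\lambda'$.

\emph{Step 4: the contradiction.} Let $w\in L_\calM$ be valid. Lemma~\ref{lem:ratio} holds for every parameter, so under $\sigma$ the word $g=(w^+)^hs_1s_2s_3$ maps flat vectors to flat vectors and multiplies their odds by $\lambda'$. Paths of the main trial spelling $\#\,g^n$ therefore have the property of Step~2 with $\mu=\lambda'$. This is impossible.
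\end{proof}

In case (c), every general strategy with memory $k$ loses almost surely against some strategy of Adam. The reduction therefore also shows that, for each $0<p\le1$, it is undecidable whether $\mem_p(\calG)\le k$ in a simple Muller game $\calG$.

\section{Discussion}
\label{sec:discussion}

In simple games with regular conditions, the least memory is computable for pure, behavioural, and mixed strategies, and uncomputable for general ones. The games themselves are easy: Eve sees every move, and a finite-memory winning strategy can be written down in each of them. The difficulty comes from the bound on her memory, which forces her to use randomness that Adam cannot see.

Our results leave memory $2$ and memory $3$ open. Memory $1$ is covered by Proposition~\ref{prop:decidable}, since a memoryless general strategy is behavioural. Our construction uses all four of its states: up to scale, Adam's belief has three degrees of freedom, two for the counters and one for the record of errors.

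The unbounded gap of Theorem~\ref{thm:safety} is proved only for thresholds strictly between $0$ and $1$. In the games of Theorem~\ref{thm:muller}, $2^k-1$ states always suffice, and we do not know whether $\mem_1$ can be approximated within some function of the optimum. One way to obtain such an approximation would be to convert every almost-sure general strategy into one from a class with decidable bounded synthesis, at a cost depending only on its number of states. Finally, the automata of Theorem~\ref{thm:safety} grow very quickly with $K$. It would be interesting to know which approximation ratios are achievable in terms of the size of the specification.

\end{document}
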